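# A one-step proof of the peak and tail conditions for Adaptive Metropolis-Hastings densities under uniform proposal bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropy of an Adaptive Metropolis-Hastings (AMH) algorithm at a given iteration can be estimated from independent parallel chains by the Nearest Neighbor (NN) method. Chauveau and Vandekerkhove (2020) justified this for proposal densities lying between a positive multiple of the target and a fixed integrable envelope. Under further bounds on the initial and target densities, and integrability assumptions on these bounds, their main theorem states that the successive densities satisfy the peak and tail conditions of Bulinski and Dimitrov (2019). We prove this theorem, with the same hypotheses, from a single one-step inequality. No integration of kernel products over trajectories is needed, and constants that degenerated geometrically with time become independent of it. An appendix derives the resulting $L^1$ and $L^2$ consistency at each fixed iteration without using any earlier consistency theorem.

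**keywords.** Adaptive MCMC algorithms, entropy, Metropolis-Hastings algorithm, minorization, nearest neighbor estimation.

## 1 Introduction

A Markov Chain Monte Carlo (MCMC) algorithm produces a sequence $(X^t)_{t\ge0}$ in $\mathbb R^d$ whose marginal densities $p^t$ are meant to approach a target probability density function (pdf) $f$. Adaptive algorithms tune their transitions using the past of the sequence, which makes their behavior hard to predict. Chauveau and Vandekerkhove (2020), hereafter CV, monitor it through the Kullback divergence between $p^t$ and $f$. This requires an estimate of the entropy of $p^t$, where
$$
H(p)=-\int p\log p .
$$

The theoretical result of CV is their Proposition 1. It concerns AMH algorithms whose proposals satisfy $af\le q_\vartheta\le\varphi_2$ for a constant $a\in(0,1)$ and an integrable function $\varphi_2$. Under the additional assumptions recalled in Section 4, it asserts that each $p^t$ meets known sufficient conditions for consistency of the NN entropy estimate.

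We deduce that proposition from the inequality
$$
af\ \le\ p^{t+1}\ \le\ \varphi_2+(1-a)\,p^t. \tag{1}
$$
Whatever the past, accepted moves have a density between $af$ and $\varphi_2$, and the chain stays in place with probability at most $1-a$. Averaging these two facts gives (1).

Section 2 reviews the earlier arguments and Section 3 defines the estimate. Section 4 states the theorem and contains its entire proof. The Appendix, on which that proof does not rely, gives a direct route from the theorem to consistency.

## 2 Earlier work and objectives

**Non-adaptive chains.** The entropy criterion was first studied with kernel density estimates (Chauveau and Vandekerkhove, 2006, 2013), and then with NN estimates (Chauveau and Vandekerkhove, 2014). The 2006 paper already bounds $\|p^t\|_\infty$ by a one-step recursion. In the same spirit, Appendix A.1 of CV obtains $p^t\le(t+1)\varphi_2$ for the independence sampler, but states that this does not carry over to adaptive algorithms.

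**Adaptive chains.** CV therefore write $p^t$ as an integral, over the whole trajectory, of a product of history-dependent kernels. They minorize each factor to get a lower bound. For the upper bound, they replace each factor by an auxiliary unnormalized kernel and integrate the variables successively. With the notation of Section 4, their Lemma 1 reads
$$
a^{2t}C_1C_2^{t-1}\,\frac{\varphi_1^2}{\varphi_2}\ \le\ p^t\ \le\ 2(C_3+1)^{t-1}\varphi_2,\qquad t\ge1. \tag{2}
$$
We know of no other proof of their proposition.

**The present argument.** The one-step recursion does survive adaptation, because the bounds on a transition involve the past only through the current position. It is also simpler to bound the product of the proposal density and the acceptance probability than to bound the two factors separately, as CV do. One inequality then yields both sides of (1).

The lower bound $af$ on that product is classical. It is the minorization used by Mengersen and Tweedie (1996) for the independence sampler, and by Holden et al. (2009) for an adaptive version. The last step, in which density bounds are substituted into the peak and tail functionals, is the same as in CV. Our contribution to the main proof is to replace (2) and its derivation by (1).

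## 3 Entropy estimation from parallel chains

Let $\{q_\vartheta,\ \vartheta\in\Theta\}$ be a jointly measurable family of pdf's on $\mathbb R^d$. Let $\vartheta_t$ be any measurable function of $(X^0,\dots,X^t)$, the current position included. The AMH algorithm starts from $X^0\sim p^0$. Given the past, it moves from $X^t=x$ as follows:

1. draw a candidate $y$ from $q=q_{\vartheta_t}$;
2. evaluate $\alpha(x,y)=\min\left\{1,\dfrac{f(y)q(x)}{f(x)q(y)}\right\}$, with $\alpha=1$ as usual if the denominator is zero;
3. set $X^{t+1}=y$ with probability $\alpha(x,y)$, and $X^{t+1}=x$ otherwise.

Running $N$ independent copies, each adapted on its own past, gives an iid sample from $p^t$ at time $t$.

Write $\rho(x,y)=|x-y|$ for the Euclidean distance, $B(x,r)$ for a closed ball, $V_d$ for the volume of the unit ball and $\gamma$ for Euler's constant. For an iid sample $X_1,\dots,X_N$ from a pdf $p$, the estimate of Kozachenko and Leonenko (1987) is
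$$
\hat H_N(p)=\gamma+\frac1N\sum_{i=1}^N\log\big((N-1)V_d\,\rho_i^d\big),\qquad \rho_i=\min_{j\ne i}\rho(X_i,X_j). \tag{3}
$$
It estimates $H(p)$ with the sign chosen above, which is that of Appendix B of CV.

## 4 Peak and tail conditions for the successive densities

Put $G(u)=u\log u$ for $u\ge1$ and $G(u)=0$ for $0\le u<1$. For an integrable function $h\ge0$, let
$$
I_h(x,r)=\frac1{V_dr^d}\int_{B(x,r)}h,\qquad M_h(x,R)=\sup_{0<r\le R}I_h(x,r),\qquad m_h(x,R)=\inf_{0<r\le R}I_h(x,r).
$$

**Assumptions.** Fix positive numbers $\varepsilon_0,\varepsilon_1,\varepsilon_2,R_1,R_2$. With the conventions $1/0=\infty$ and $0\cdot\infty=0$, the conditions of Bulinski and Dimitrov (2019) on $h$ are:

**(A1)** $\displaystyle K_h(\varepsilon_0)=\int\Big(\int G\big(|\log\rho(x,y)|\big)\,h(y)\,dy\Big)^{1+\varepsilon_0}h(x)\,dx<\infty$.

**(A1')** $\displaystyle K_{h,2}(\varepsilon_0)=\int\Big(\int G\big(\log^2\rho(x,y)\big)\,h(y)\,dy\Big)^{1+\varepsilon_0}h(x)\,dx<\infty$.

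**(A2)** $\displaystyle Q_h(\varepsilon_1,R_1)=\int M_h^{\varepsilon_1}(x,R_1)\,h(x)\,dx<\infty$.

**(A3)** $\displaystyle T_h(\varepsilon_2,R_2)=\int m_h^{-\varepsilon_2}(x,R_2)\,h(x)\,dx<\infty$.

The following is Proposition 1 of CV, with uniformity in $t$ added to the conclusion.

**Proposition 1.** *Let $a\in(0,1)$, let $\varphi_1,\varphi_2$ be nonnegative measurable functions, and put $\psi=\varphi_1^2/\varphi_2$, with $\psi=0$ where $\varphi_2=0$. Assume:*

**(C1)** $C_1=\int\varphi_1$, $C_2=\int\psi$ *and* $C_3=\int\varphi_2$ *are finite.*

**(C2)** $\varphi_1\le p^0\le\varphi_2$ *and* $\varphi_1\le f$.

**(C3)** $af\le q_\vartheta\le\varphi_2$ *for every* $\vartheta\in\Theta$.

*Consider also the conditions:*

**(C4)** $K_{\varphi_2}(\varepsilon_0)<\infty$.

**(C4')** $K_{\varphi_2,2}(\varepsilon_0)<\infty$.

**(C5)** $\int M_{\varphi_2}^{\varepsilon_1}(x,R_1)\,\varphi_2(x)\,dx<\infty$.

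**(C6)** $\int m_\psi^{-\varepsilon_2}(x,R_2)\,\varphi_2(x)\,dx<\infty$.

*Then each $X^t$ has a density $p^t$, and (C4), (C4'), (C5), (C6) imply respectively (A1), (A1'), (A2), (A3) for $p^t$. In each case the functional is bounded uniformly in $t\ge0$.*

**Proof.** Condition on $X^0,\dots,X^t$, and write $x=X^t$ and $q=q_{\vartheta_t}$. The conditional law of $X^{t+1}$ is $g(y)\,dy+(1-\int g)\,\delta_x$, where
$$
g(y)=q(y)\,\alpha(x,y)=\min\Big\{q(y),\ \frac{q(x)}{f(x)}\,f(y)\Big\},
$$
and $g=q$ if $f(x)=0$. Condition (C3), used at $y$ and at $x$, gives $af\le g\le\varphi_2$. In particular $1-\int g\le1-a$. Taking expectations, we obtain for every Borel set $A$
$$
a\int_Af\ \le\ \mathbb P(X^{t+1}\in A)\ \le\ \int_A\varphi_2+(1-a)\,\mathbb P(X^t\in A).
$$
By induction, each $X^t$ has a density and (1) holds almost everywhere (a.e.).

The bound $p^t\le\varphi_2/a$ is true at $t=0$, and (1) preserves it since $1+(1-a)/a=1/a$. Moreover $\psi\le\varphi_1\le\min(p^0,f)$ by (C2). Hence
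$$
a\psi\ \le\ p^t\ \le\ \varphi_2/a\quad\text{a.e., for all }t\ge0. \tag{4}
$$
The maps $h\mapsto M_h$ and $h\mapsto m_h$ are nondecreasing and homogeneous of degree one, and $G\ge0$. Substituting (4) therefore gives
$$
\begin{aligned}
K_{p^t}(\varepsilon_0)&\le a^{-2-\varepsilon_0}K_{\varphi_2}(\varepsilon_0),\\
K_{p^t,2}(\varepsilon_0)&\le a^{-2-\varepsilon_0}K_{\varphi_2,2}(\varepsilon_0),\\
Q_{p^t}(\varepsilon_1,R_1)&\le a^{-1-\varepsilon_1}\int M_{\varphi_2}^{\varepsilon_1}(x,R_1)\,\varphi_2(x)\,dx,\\
T_{p^t}(\varepsilon_2,R_2)&\le a^{-1-\varepsilon_2}\int m_\psi^{-\varepsilon_2}(x,R_2)\,\varphi_2(x)\,dx.
\end{aligned}
$$
These are the four implications. $\square$

**Remark.** CV do not specify $\alpha$ when $f(x)=0$. The four implications hold at each $t$ whatever value is chosen there. Indeed, $g\le\varphi_2$ always gives $p^t\le(t+1)\varphi_2$. Also $p^{t+1}\ge a\,\mathbb P(f(X^t)>0)\,f$ and $\mathbb P(f(X^0)>0)\ge C_1$, so $p^t\ge a^tC_1f$ for $t\ge1$. This lower bound is needed only under (C6), which forces $C_1>0$.

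CV pass from Proposition 1 to consistency through two theorems of Bulinski and Dimitrov (2019). For a pdf satisfying (A2) and (A3), the estimate (3) is asymptotically unbiased under (A1), and $L^2$-consistent under (A1'). The Appendix proves the following stronger conclusion without these theorems.

**Corollary 1.** *Assume (C1–3) and (C5), and fix $t\ge0$. Under (C4), $H(p^t)$ is finite and $\hat H_N(p^t)\to H(p^t)$ in $L^1$ as $N\to\infty$. Under (C4'), the same holds in $L^2$.*

## 5 Conclusion

Under the uniform bounds (C2–3), one transition of the algorithm is enough to control all its marginal densities, whatever the adaptation rule. This gives the theorem of CV with constants independent of time. Corollary 1 shows in addition that (C6), which serves to obtain (A3), is not needed for consistency.

Like the original proposition, these results concern the one-sample entropy estimate. They give no rate in $N$ and do not assert that $p^t$ converges to $f$.

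## A Appendix: A direct proof of consistency

### A.1 The iid case

Write $\log_+u=\max(\log u,0)$.

**Lemma 1.** *Let $s\ge1$, and let $X$ have a pdf $p$ on $\mathbb R^d$. If $\log_+p(X)$ and $\log_+|X|$ belong to $L^s$, then $H(p)$ is finite and $\hat H_N(p)\to H(p)$ in $L^s$.*

The case $s=1$ is due to Devroye and Györfi (2021), whose proof uses maximal functions. We follow instead the scheme of Penrose and Yukich (2003), which combines a local limit at two sample points with uniform integrability. Our lower tail bound is a truncated form of the bound for bounded densities in Penrose and Yukich (2009, Lemma 3.2). The upper tail bound uses the classical packing argument for NN distances.

**Proof.** Put $\xi_i=(N-1)V_d\rho_i^d$ and $Y_i=\log\xi_i$. Define $r_N(u)$ by $(N-1)V_d\,r_N(u)^d=u$, so that $\xi_i>u$ means $\rho_i>r_N(u)$.

*Step 1: tails.* Let $u,L>0$ and $r=r_N(u)$. Given $X_2$, the event $\{p(X_1)\le L,\ X_1\in B(X_2,r)\}$ has probability at most $LV_dr^d$. A union bound over the $N-1$ possible neighbors gives
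$$
\mathbb P(\xi_1\le u)\le\mathbb P(p(X)>L)+Lu. \tag{5}
$$
We also have
$$
\mathbb P(\xi_1>u)\le2\,\mathbb P(|X|>L)+V_d(4L)^d/u. \tag{6}
$$
If $r>2L$, this holds because $\rho_1>r$ forces $|X_1|>L$ or $|X_2|>L$. If $r\le2L$, consider the indices $i$ with $|X_i|\le L$ and $\rho_i>r$. Their balls $B(X_i,r/2)$ are disjoint and lie in $B(0,2L)$, so there are at most $(4L/r)^d$ such indices. By exchangeability,
$$
\mathbb P(|X_1|\le L,\ \rho_1>r)\le(4L/r)^d/N\le V_d(4L)^d/u,
$$
which proves (6).

For $z>0$, take $L=e^z$, with $u=e^{-(d+1)z}$ in (5) and $u=e^{(d+1)z}$ in (6). For all $N\ge2$,
$$
\mathbb P\big(|Y_1|>(d+1)z\big)\le\tau(z):=\mathbb P(\log p(X)>z)+2\,\mathbb P(\log|X|>z)+(1+4^dV_d)e^{-z}. \tag{7}
$$
The hypotheses ensure that $\int_0^\infty z^{s-1}\tau(z)\,dz<\infty$.

*Step 2: local limit.* Let $u,v>0$, and let $x\ne y$ be Lebesgue points of $p$. For large $N$ the balls $B(x,r_N(u))$ and $B(y,r_N(v))$ are disjoint, so
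$$
\mathbb P(\xi_1>u,\ \xi_2>v\mid X_1=x,\ X_2=y)
=\Big(1-\frac{uI_p(x,r_N(u))+vI_p(y,r_N(v))}{N-1}\Big)^{N-2}
\longrightarrow e^{-up(x)-vp(y)}.
$$
Almost every pair $(x,y)$ is of this kind, by the Lebesgue differentiation theorem. By bounded convergence, $(Y_1,Y_2)$ tends in law to two independent copies of
$$
Y=\log E-\log p(X),
$$
where $E$ is a standard exponential variable independent of $X$. The limit $Y$ inherits the bound (7) and so belongs to $L^s$. Since $\mathbb E\log E=-\gamma$, the entropy is finite and $H(p)=\gamma+\mathbb EY$.

*Step 3: truncation.* For $b>0$, set $c_b(y)=\max(-b,\min(y,b))$ and $W_i=c_b(Y_i)-\mathbb Ec_b(Y)$. Let $\overline W_N$ be the average of $W_1,\dots,W_N$. Exchangeability and Step 2 give
$$
\mathbb E\,\overline W_N^{\,2}\le4b^2/N+|\mathbb E(W_1W_2)|\longrightarrow0.
$$
As $|\overline W_N|\le2b$, it also tends to zero in $L^s$. By (7), the $L^s$ norms of $Y_i-c_b(Y_i)$ and $Y-c_b(Y)$ are at most
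$$
\delta(b)=\Big(\int_b^\infty s\,y^{s-1}\,\tau\big(y/(d+1)\big)\,dy\Big)^{1/s}.
$$
Therefore
$$
\|\hat H_N(p)-H(p)\|_s\le\|\overline W_N\|_s+2\delta(b).
$$
Let $N\to\infty$, and then $b\to\infty$. $\square$

### A.2 The AMH case

**Proof of Corollary 1.** Let $p=p^t$ and $X\sim p$. Take $s=1$ under (C4) and $s=2$ under (C4'). We check the two hypotheses of Lemma 1.

By Proposition 1, $p$ satisfies (A2). Since $p\le M_p(\cdot,R_1)$ at Lebesgue points, $\mathbb E\,[p(X)^{\varepsilon_1}]<\infty$. Hence $\log_+p(X)\in L^s$.

Proposition 1 also gives (A1) when $s=1$ and (A1') when $s=2$. The inner integral $\mathbb E\,G(|\log\rho(x,X)|^s)$ is thus finite for at least one $x$. We have $G(u)\ge u$ for $u\ge e$, and
$$
\log_+|X|\le\log_+\rho(x,X)+\log(1+|x|).
$$
It follows that $\log_+|X|\in L^s$, and Lemma 1 applies. $\square$
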